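# Forecasting Arbitrary Matrix-Variate Time Series: The Trade-off between Accuracy and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix-variate diffusion index forecast is a bilinear function of a $p\times q$ predictor matrix, with about $p+q$ free parameters. We ask how much of this parsimony a computable forecaster can use when the predictors are collinear, dependent or nonstationary. For each integer $d\le\min(p,q)$ we give a deterministic recursion that costs $(pq)^{O(d)}$ operations per period. On every data sequence with a bounded target, its cumulative squared error is at most $1+2^{-d}$ times that of the best bilinear rule in hindsight, plus $pq/d$ times a logarithmic factor. The corresponding term for vectorized regression is $pq$. The result extends to coefficient matrices of any rank. It gives a forecast guarantee for the diffusion index model that needs no mixing, no eigenvalue condition and no bound on the number of factors. A low-degree lower bound matches the rate, including its logarithm.

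## 1 Introduction

Diffusion index methods forecast a scalar series from a few aggregates of a large panel (Stock and Watson, 2002). When the panel has two modes, such as countries and indicators, the aggregates can be formed by rows and by columns (Wang, Liu and Chen, 2019; Chen and Fan, 2023). Ma, Zhao, Zhang and Gao (2025) built a forecasting method on this idea. They screen rows and columns, extract a factor matrix by $\alpha$-PCA, and fit a bilinear regression by iterative least squares. Hou, Gao and Tsay (2026) extended the theory to weak factors. Both analyses assume mixing and a fixed number of factors.

Whatever the screening threshold and the number of factors, these methods end with a rule of the form
$$\hat y_{t+1}=a'X_tb,\qquad X_t\in\mathbb R^{p\times q}. \tag{1}$$
The case for (1) over regression on $\mathrm{vec}(X_t)$ is that it has about $p+q$ parameters instead of $pq$. Fitting (1), however, is a nonconvex problem, and Ma et al. identify multicollinearity as an obstacle to using it directly. The same issue arises among the factors when they are numerous. Severe collinearity is natural here: $a'X_tb$ may be a cointegrating combination of trending series. This raises a basic question. How much does matrix structure improve on vectorization when nothing is assumed about the predictors?

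Existing results do not settle it. Without limits on computation, the parameter count is the right measure. See Law, Ritov, Zhang and Zhu (2021) for rank-constrained least squares. For arbitrary sequences, aggregating over a grid of rules gives a cumulative excess error, or *regret*, of order $(p+q)\log T$, at exponential cost. Efficient methods either need a restricted eigenvalue condition (Negahban and Wainwright, 2011) or have regret polynomial in the norms of the coefficients and predictors (Hazan, Kale and Shalev-Shwartz, 2012). The standard efficient method with neither drawback is the Vovk–Azoury–Warmuth (VAW) forecaster (Vovk, 2001; Azoury and Warmuth, 2001). It vectorizes, and its regret is of order $pq\log T$.

In this paper, we connect these two extremes. With $(pq)^{O(d)}$ operations per period, we obtain regret of order $(pq/d)\log T$ for every sequence once $d\ge\log_2T$. For smaller $d$ the bound has an extra factor $1+2^{-d}$ on the benchmark loss. For example, when $p=q$ and $0<\gamma<1$, regret of order $p^{2-\gamma}\log T$ is attainable in time $\exp\{O(p^\gamma\log p)\}$ over polynomial horizons. To our knowledge, no earlier subexponential-time forecaster improves on the order $p^2$ in this setting. We also give evidence that the trade-off is optimal.

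The closest results concern exact equations. Hsieh and Kothari (2022) showed that degree-$d$ certificates refute about $n^2/d$ random quadratic equations in $n$ unknowns, and gave a matching low-degree bound. Derksen, Johnston and Lovitz (2024) obtained related bounds for generic subspaces from Hilbert functions. These results need random or generic coefficients and allow no noise. Our predictors and errors may be chosen adaptively by an adversary.

Our method maintains a polynomial that lies below the reciprocal of the exponential weights, and measures its size by a weighted log-determinant. Several ingredients have precedents. The multiplicative step is that of the Prod algorithm (Cesa-Bianchi, Mansour and Stoltz, 2007). Choosing a forecast as the root of a scalar equation comes from defensive forecasting (Vovk, Takemura and Shafer, 2005). Christiano (2014) used log-determinants of pseudo-moment matrices in online learning. Rakhlin and Sridharan (2015) and Foster and Risteski (2019) used semidefinite hierarchies for prediction. The new step is a splitting of the polynomial by degree, which keeps the degree fixed through arbitrarily many updates.

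Section 2 describes the model and the forecaster, and Section 3 states its properties. Section 4 gives the lower bound, and Section 5 concludes. All proofs are in the Appendix.

### 1.1 Notations

A prime denotes transposition, and $\langle A,B\rangle=\mathrm{tr}(A'B)$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral (or Euclidean) and Frobenius norms. We write $A\preceq B$ when $B-A$ is positive semidefinite, and $a\asymp b$ when $a/b$ lies between two positive universal constants. Running times count arithmetic operations and square roots of real numbers.

## 2 Model and Methodology

In period $t$ the forecaster observes $X_t\in\mathbb R^{p\times q}$, announces $\hat y_{t+1}\in[-1,1]$, and then observes $y_{t+1}\in[-1,1]$. Any known bound on the target reduces to this case by scaling. Put
$$\hat L_T=\sum_{t=1}^T(y_{t+1}-\hat y_{t+1})^2,\qquad L_T(B)=\sum_{t=1}^T\big(y_{t+1}-\langle X_t,B\rangle\big)^2 .$$
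The benchmark is any matrix $B$ of rank at most $s\le\min(p,q)$, chosen in hindsight. The case $s=1$ is (1).

The motivating example is the diffusion index model
$$X_t=RF_tC'+E_t,\qquad y_{t+1}=\alpha'F_t\beta+e_{t+1}, \tag{2}$$
with a $k\times r$ factor matrix $F_t$. The forecaster does not use (2). It can be run on $X_t$ or on estimated factors.

### 2.1 Polynomials in the Coefficients

Write $B=UV'$ with $\theta=(U,V)\in\mathbb R^{p\times s}\times\mathbb R^{q\times s}$, and let $\ell_t(\theta)=\langle X_t,UV'\rangle$. Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ in $U$ and at most $j$ in $V$. Then
$$n_j:=\dim\mathcal P_j=\binom{sp+j}{j}\binom{sq+j}{j},\qquad \ell_t\,\mathcal P_j\subset\mathcal P_{j+1}.$$
Fix an integer $d\ge1$ and set
$$J=2d,\qquad \kappa=16\Big(1+\frac{sp}{d}\Big)\Big(1+\frac{sq}{d}\Big),\qquad \eta=\frac1{64\kappa},$$
$$\omega_j=\kappa^{-j},\qquad H=\sum_{j=0}^J\omega_jn_j,\qquad w=\frac{\omega_Jn_J}{H}.$$
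The ratio $n_{j+1}/n_j=\{1+sp/(j+1)\}\{1+sq/(j+1)\}$ is at most $\kappa/16$ for $j\ge d$. Hence
$$w\le\frac{\omega_Jn_J}{\omega_dn_d}\le16^{-d}. \tag{3}$$
This is where the matrix structure produces its gain. For an unrestricted coefficient matrix the ratio would be of order $pq/j$, rather than $pq/j^2$.

Let $\psi=(\psi_1,\dots,\psi_{n_J})'$ be the basis of $\mathcal P_J$ formed by products of Legendre polynomials, orthonormal for the uniform distribution on $[-1,1]^{s(p+q)}$. Order it so that the first $n_j$ elements span $\mathcal P_j$. A symmetric $n_J\times n_J$ matrix $Q$ represents the polynomial
$$K_Q(\theta)=\psi(\theta)'Q\,\psi(\theta).$$

Let $N_t$ be the $n_J\times n_J$ matrix whose $i$th column holds the coordinates of $\ell_t\psi_i$ for $i\le n_{J-1}$, and is zero otherwise. It is computed from the three-term Legendre recurrence. Put $Z_t(u)=N_t-uI$. If $j<J$ and $v$ is supported on the first $n_j$ coordinates, then $Z_t(u)v$ is supported on the first $n_{j+1}$ coordinates, and
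$$\psi'Z_t(u)v=(\ell_t-u)\,\psi'v. \tag{4}$$

### 2.2 Splitting by Degree

A matrix has *level $j$* if it vanishes outside its leading $n_j\times n_j$ block. Its inverse, determinant and positive definiteness then refer to that block.

A *split* of $Q$ is a decomposition $Q=Q_0+\dots+Q_J$ in which $Q_j$ has level $j$ and is positive definite. For positive definite $Q$, define the potential
$$\Phi(Q)=\max_{\text{splits}}\ \frac1H\sum_{j=0}^J\omega_j\log\det(Q_j/\omega_j).$$

The maximizer is explicit. Factor $Q=\Gamma\Gamma'$ with $\Gamma$ upper triangular. Let $\Gamma_i$ consist of columns $n_{i-1}+1,\dots,n_i$ of $\Gamma$, where $n_{-1}=0$. With $\bar\omega_i=\sum_{l=i}^J\omega_l$, the *canonical split* is
$$Q_j=\omega_j\sum_{i=0}^j\bar\omega_i^{-1}\,\Gamma_i\Gamma_i',\qquad j=0,\dots,J. \tag{5}$$

### 2.3 The Forecasting Recursion

**Algorithm 1.** Start from $Q^{(0)}=\sum_{j=0}^J\omega_jI_{(j)}$, where $I_{(j)}$ is the identity matrix of level $j$. For $t=1,2,\dots$, do the following.

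**Step 1.** Compute the canonical split $Q_0,\dots,Q_J$ of $Q^{(t-1)}$.

**Step 2.** Observe $X_t$. For $u\in[-1,1]$ and $j<J$, let $S_j(u)=Q_{j+1}+\eta Z_t(u)Q_jZ_t(u)'$, a matrix of level $j+1$. Define
$$g(u)=\frac1H\sum_{j=0}^{J-1}\omega_{j+1}\,\mathrm{tr}\{S_j(u)^{-1}Z_t(u)Q_j\}.$$

**Step 3.** If $g(1)\ge0$, forecast $\hat y_{t+1}=1$. Otherwise, if $g(-1)\le0$, forecast $\hat y_{t+1}=-1$. Otherwise find $\hat y_{t+1}$ with $|g(\hat y_{t+1})|\le t^{-2}$ by bisection.

**Step 4.** Observe $y_{t+1}$. With $\varepsilon_t=y_{t+1}-\hat y_{t+1}$, $Z=Z_t(\hat y_{t+1})$ and $\bar Q=Q^{(t-1)}-Q_J$, set
$$Q^{(t)}=Q^{(t-1)}+\eta\big\{Z\bar QZ'-\varepsilon_t(Z\bar Q+\bar QZ')-\varepsilon_t^2Q_J\big\}. \tag{6}$$

The update (6) shrinks $K_Q$ at parameter values that have just beaten the forecaster. Step 3 keeps $\Phi$ from falling appreciably. A polynomial of bounded degree with large potential cannot be very small on an open set, so no parameter value can beat the forecaster by much.

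## 3 Theoretical Properties

We first record the properties of the split and of a single update.

**Proposition 1.** *For positive definite $Q$, formula (5) defines a split that attains $\Phi(Q)$ and satisfies $Q_j\preceq\kappa Q_{j+1}$ for all $j<J$.*

**Proposition 2.** *Every $Q^{(t)}$ is positive definite, and Step 3 needs $O(\log(t+1))$ evaluations of $g$. Moreover, for all $\theta$,*
$$K_{Q^{(t)}}(\theta)\le K_{Q^{(t-1)}}(\theta)\,\exp\big[\eta\{(y_{t+1}-\ell_t(\theta))^2-\varepsilon_t^2\}\big], \tag{7}$$
*and*
$$\Phi(Q^{(t)})\ge\Phi(Q^{(t-1)})-4\eta\,t^{-2}-4\eta w\,\varepsilon_t^2 . \tag{8}$$

These two inequalities lead to the main result. It makes no probabilistic assumption.

**Theorem 1.** *Let $s\le\min(p,q)$ and $d\ge1$. Algorithm 1 uses $(2pq)^{O(d)}\log(t+1)$ operations in period $t$. For every sequence with $|y_{t+1}|\le1$, every $T$, and every $B$ of rank at most $s$,*
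$$\hat L_T\le(1+2^{-d})L_T(B)+2^{14}\,\frac{(sp+d)(sq+d)}{d}\,\mathcal L_T, \tag{9}$$
*where*
$$\mathcal L_T=\log\Big\{16\,pq\,T\,(1+\|B\|_F)\big(1+\max_{t\le T}\|X_t\|_F\big)\Big\}.$$
*In particular, if $d\le s\min(p,q)$ and $T\le2^ds^2pq/d$, then*
$$\hat L_T-L_T(B)\le2^{17}\,\frac{s^2pq}{d}\,\mathcal L_T. \tag{10}$$

**Remark 1.** The algorithm needs neither $T$ nor a bound on $B$ or $X_t$. Taking $d=s\min(p,q)$ gives the parameter-count rate $s(p+q)\mathcal L_T$ in (9). For $s=1$, the benchmark includes every fixed rule that screening, $\alpha$-PCA and iterative least squares could return, even when fitted and tuned on the evaluation sample.

**Remark 2.** For forecasts $h$ steps ahead, run one copy on each residue class of $t$ modulo $h$. This multiplies the last term of (9) by $h$.

We now return to model (2). Let $(\mathcal F_t)$ be a filtration to which $(F_t,E_t,y_t)$ is adapted, and write $\mathbb E_0=\mathbb E(\cdot\mid\mathcal F_0)$.

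**Assumption 1.** Model (2) holds with $|y_{t+1}|\le1$ and $\mathbb E(e_{t+1}\mid\mathcal F_t)=0$. For all $t\ge1$, $\mathbb E_0\{\mathrm{vec}(E_t)\mathrm{vec}(E_t)'\}\preceq\sigma_E^2I$.

**Assumption 2.** The matrices $\hat R\in\mathbb R^{p\times\hat k}$ and $\hat C\in\mathbb R^{q\times\hat r}$ are $\mathcal F_0$-measurable and have orthonormal columns. The equations $R'\hat Ra=\alpha$ and $C'\hat Cb=\beta$ have solutions. Let $\nu=\|a\|^2\|b\|^2$ for the solutions of minimum norm.

Thus $\hat R$ and $\hat C$ may come from any first stage applied to an initial window, including a supervised one.

**Theorem 2.** *Under Assumptions 1 and 2, run Algorithm 1 with $s=1$ on $\hat F_t=\hat R'X_t\hat C$. Let $\bar x_T^2=\sum_{t\le T}\mathbb E_0\|X_t\|_F^2$. Then*
$$\frac1T\sum_{t=1}^T\mathbb E_0(\hat y_{t+1}-\alpha'F_t\beta)^2\le2^{-d}+2\sigma_E^2\nu+2^{14}\frac{(\hat k+d)(\hat r+d)}{dT}\log\{16\hat k\hat rT(1+\sqrt\nu)(1+\bar x_T)\}.$$

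**Remark 3.** Suppose $R'R=pI$ and $C'C=qI$. Suppose also that $R'\hat R/\sqrt p$ and $C'\hat C/\sqrt q$ have full row rank, with singular values at least $1/2$. Then $\nu\le16\|\alpha\|^2\|\beta\|^2/(pq)$. As with the diversified projections of Fan and Liao (2022), the loadings need not be estimated consistently. The factors may grow in number, have unit roots, be exactly collinear, or respond to past forecasts.

**Remark 4.** Suppose $M$ first stages are available, for instance from different screening thresholds or factor numbers. Vovk's aggregating algorithm combines the $M$ resulting forecasters with regret at most $2\log M$ (Vovk, 2001). The bound of Theorem 2 then holds for the best of them, with an extra term $2(\log M)/T$.

## 4 A Computational Lower Bound

We relate forecasting to a testing problem, a rank-$s$ version of the planted polynomial systems of Hsieh and Kothari (2022). Hiding the regression coefficient in a direction of small variance also underlies the bounds of Kelner, Koehler, Meka and Rohatgi (2024) for sparse regression.

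The data are pairs $(G_i,\xi_i)$, $i=1,\dots,m$, where the $\xi_i$ are independent and uniform on $[-\frac12,\frac12]$.

- Under $\mathbb P_{\rm null}$, the $G_i$ are independent $p\times q$ standard Gaussian matrices, independent of $\xi$.
- Under $\mathbb P_{\rm pl}$, draw $W=UV'/\sqrt s$ independently of $\xi$, where $U$ and $V$ are independent uniformly distributed matrices with $s$ orthonormal columns. The $G_i$ are then independent standard Gaussian matrices conditioned on $\langle G_i,W\rangle=\xi_i/\sqrt m$.

**Theorem 3.** *Let $m,d\ge1$ satisfy*
$$\epsilon:=\frac{(m+d)(1+d/s^2)}{pq}\le\frac1{26}.$$

*(i) Let $f(G,\xi)$ be a polynomial of degree at most $d$ in $G$, with coefficients depending arbitrarily on $\xi$, and with $\mathbb E_{\rm null}f^2<\infty$. Then*
$$|\mathbb E_{\rm pl}f-\mathbb E_{\rm null}f|\le8\sqrt\epsilon\,(\mathbb E_{\rm null}f^2)^{1/2}.$$

*(ii) There is a universal $c_0>0$ with the following property. Let $T\ge m$, and suppose that a possibly randomized forecaster satisfies*
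$$\mathbb E\hat L_T-L_T(B)\le c_0\,m\log(eT/m)$$
*for all sequences with $|y_{t+1}|\le1$ and $\|X_t\|_F\le20pq$, and all $B$ of rank at most $s$ with $\|B\|_F\le pq$. Then one run of the forecaster gives a test of $\mathbb P_{\rm null}$ against $\mathbb P_{\rm pl}$ with both error probabilities at most $1/100$.*

**Remark 5.** Let $c$ be a small constant and $2\le d\le cs\min(p,q)$. Take $m=\lfloor c\,pq/(1+d/s^2)\rfloor$, so that $\epsilon\le3c$. When $(pq)^2\le T\le2^d$, the threshold in (ii) has order
$$\min\Big\{pq,\ \frac{s^2pq}{d}\Big\}\log T.$$
On the same class of sequences, this order is attained by Algorithm 1 when $d\ge s^2$, and by VAW when $d<s^2$. A sufficiently smaller multiple of it would solve a problem on which all polynomials of degree $d$ fail.

**Remark 6.** Both parts of Theorem 3 are unconditional. Reading them as a bound on running time uses the low-degree heuristic, which identifies degree $d$ with time $\exp(d)$ up to logarithmic factors in the exponent (Kunisky, Wein and Bandeira, 2019). That heuristic is not a theorem, so the computational optimality is conditional on it for this testing problem.

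## 5 Conclusion and Discussion

Matrix structure can be exploited in forecasting without any assumption on the collinearity or dynamics of the predictors. Computation of order $(pq)^{O(d)}$ reduces the effective number of parameters of a bilinear rule from $pq$ to order $pq/d$. The lower bound indicates that this is the full gain available in the worst case. It also gives a computational reason for extracting factors first. By Theorem 2, a first stage replaces $pq$ by $\hat k\hat r$, both in the rate and in the cost.

The results are theoretical. The constants are large and have not been optimized, and we have not studied finite-precision implementations. Two questions remain open. One is whether the factor $1+2^{-d}$ in (9) can be removed for fixed $d$ and long horizons. The other is whether the lower bound follows from a standard complexity assumption.

## Appendix: Proofs

### A.1 Proof of Proposition 1

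Since $\Gamma$ is upper triangular and invertible, the matrix $Q_j$ in (5) has level $j$ and is positive definite. Summing over $j$ gives $\sum_i\Gamma_i\Gamma_i'=Q$. Formula (5) also gives $Q_j/\omega_j\preceq Q_{j+1}/\omega_{j+1}$, that is, $Q_j\preceq\kappa Q_{j+1}$.

Let $\tilde\Gamma$ be obtained from $\Gamma$ by dividing each block $\Gamma_i$ by $\sqrt{\bar\omega_i}$. Put $\Omega=(\tilde\Gamma')^{-1}\tilde\Gamma^{-1}$. This is a lower triangular matrix times an upper triangular one, so its leading $n_j\times n_j$ block is the product of their leading blocks. That product is $\omega_jQ_j^{-1}$. For any other split $(\tilde Q_j)$, concavity of $\log\det$ gives
$$\sum_j\omega_j(\log\det\tilde Q_j-\log\det Q_j)\le\sum_j\omega_j\,\mathrm{tr}\{Q_j^{-1}(\tilde Q_j-Q_j)\}=\mathrm{tr}\{\Omega(Q-Q)\}=0.\qquad\square$$

### A.2 Proof of Proposition 2

We use the following lemma.

**Lemma 1.** *Let $P$ be positive definite, and let $A$ and $D$ be matrices of the same size with $AA'\preceq\kappa P$. Let $|\varepsilon|\le2$, and put*
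$$S=P+\eta DD',\qquad P^+=S-\eta\varepsilon(DA'+AD').$$
*Then $P^+\succeq P/2$ and*
$$\log\det P^+\ge\log\det P-2\eta\varepsilon\,\mathrm{tr}(S^{-1}DA').$$

*Proof.* Put $\tilde A=S^{-1/2}A$ and $\tilde D=S^{-1/2}D$. Since $S\succeq P$ and $S\succeq\eta DD'$,
$$\|\tilde A\|^2\le\kappa,\qquad\eta\|\tilde D\|^2\le1. \tag{11}$$
Write $P^+=S^{1/2}(I-Y)S^{1/2}$ with $Y=\eta\varepsilon(\tilde D\tilde A'+\tilde A\tilde D')$. By (11), $\|Y\|\le4\sqrt{\eta\kappa}=1/2$. Hence $P^+\succeq S/2\succeq P/2$.

Next, $\eta\|\tilde D\|_F^2=\mathrm{tr}(I-S^{-1}P)$. The inequality $1-x\le-\log x$, applied to the eigenvalues of $S^{-1}P$, gives
$$\|Y\|_F^2\le16\eta^2\kappa\|\tilde D\|_F^2=\tfrac14\mathrm{tr}(I-S^{-1}P)\le\tfrac14(\log\det S-\log\det P).$$
Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$,
$$\log\det P^+\ge\log\det S-\mathrm{tr}\,Y-\|Y\|_F^2\ge\log\det P-\mathrm{tr}\,Y.$$
Finally, $\mathrm{tr}\,Y=2\eta\varepsilon\,\mathrm{tr}(S^{-1}DA')$. $\square$

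We prove the proposition by induction on $t$, assuming that $Q^{(t-1)}$ is positive definite. For $j<J$, write $Q_j=A_jA_j'$, where $A_j$ has $n_j$ columns and is supported on its first $n_j$ rows. Put $D_j(u)=Z_t(u)A_j$. We regard both as matrices with $n_{j+1}$ rows. By Proposition 1, Lemma 1 applies with $P=Q_{j+1}$, $A=A_j$ and $D=D_j(u)$. In that case $S=S_j(u)$ and $DA'=Z_t(u)Q_j$.

*The bisection.* We have $\partial_uD=-A$ and $\partial_uS=-\eta(AD'+DA')$. Therefore
$$\partial_u\,\mathrm{tr}(A'S^{-1}D)=-\|\tilde A\|_F^2+\eta\,\mathrm{tr}\{\tilde A'(\tilde A\tilde D'+\tilde D\tilde A')\tilde D\}.$$
By (11), its absolute value is at most $3\|\tilde A\|_F^2\le3\kappa n_j$. Since $\kappa\omega_{j+1}=\omega_j$, the function $g$ is 3-Lipschitz. Bisection therefore stops after $O(\log(t+1))$ steps.

In each of the three cases of Step 3, whatever the value of $y_{t+1}\in[-1,1]$,
$$\varepsilon_t\,g(\hat y_{t+1})\le2t^{-2}. \tag{12}$$

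*The potential.* For $j<J$ let
$$Q_{j+1}^+=Q_{j+1}+\eta\{ZQ_jZ'-\varepsilon_t(ZQ_j+Q_jZ')\}.$$
This matrix has level $j+1$ and is the matrix $P^+$ of Lemma 1. By (6),
$$Q^{(t)}=Q_0+Q_1^++\dots+Q_{J-1}^++\big(Q_J^+-\eta\varepsilon_t^2Q_J\big). \tag{13}$$
Since $Q_J\preceq2Q_J^+$, the last term is at least $(1-2\eta\varepsilon_t^2)Q_J^+$. Also $2\eta\varepsilon_t^2\le1/8$. Thus (13) is a split, and $Q^{(t)}$ is positive definite.

The log-determinant of the last term is at least $\log\det Q_J^+-4\eta\varepsilon_t^2n_J$. Evaluate the objective defining $\Phi$ at the split (13), and apply Lemma 1 at each level. Since the canonical split attains $\Phi(Q^{(t-1)})$, we obtain
$$\Phi(Q^{(t)})\ge\Phi(Q^{(t-1)})-2\eta\varepsilon_t\,g(\hat y_{t+1})-4\eta w\varepsilon_t^2.$$
Together with (12), this proves (8).

*The polynomial.* Put $z=\ell_t(\theta)-\hat y_{t+1}$ and
$$\rho_t=z^2-2\varepsilon_tz=(y_{t+1}-\ell_t(\theta))^2-\varepsilon_t^2\ \ge\ -\varepsilon_t^2.$$
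By (4) and (6),
$$K_{Q^{(t)}}=(1+\eta\rho_t)K_{\bar Q}+(1-\eta\varepsilon_t^2)K_{Q_J}\le(1+\eta\rho_t)K_{Q^{(t-1)}}.$$
Since $K_{Q^{(t-1)}}\ge0$ and $1+x\le e^x$, this proves (7). $\square$

### A.3 Proof of Theorem 1

Steps 1 and 4, and each evaluation of $g$, take $O(dn_J^3)$ operations once $N_t$ is formed. Since $n_J\le\{(sp+1)(sq+1)\}^{2d}$, the stated cost follows from Proposition 2.

Because $\hat L_T\le4T$, we may assume $L_T(B)\le4T$.

*Step 1: a small cube around the benchmark.* By the singular value decomposition, $B=U^*V^{*\prime}$ with all entries of $\theta^*=(U^*,V^*)$ at most $\|B\|_F^{1/2}$ in absolute value. Put
$$\Lambda=1+\|B\|_F^{1/2},\qquad x_T=\max_{t\le T}\|X_t\|_F,\qquad\delta^{-1}=2s\sqrt{pq}\,\Lambda(1+x_T)T.$$
Let $\pi$ be the uniform distribution on $\theta^*+\delta[-1,1]^{s(p+q)}$. On this cube, each entry of $UV'-B$ is at most $2s\Lambda\delta$ in absolute value. Hence $|\ell_t(\theta)-\langle X_t,B\rangle|\le1/T$, and
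$$L_T(UV')\le\{L_T(B)^{1/2}+T^{-1/2}\}^2\le L_T(B)+5.$$

The normalized Legendre polynomial of degree $l$ is bounded by $(4\Lambda)^l$ on $[-\Lambda,\Lambda]$. Each $\psi_i$ has total degree at most $2J$. Therefore $K_{Q^{(0)}}\le H(4\Lambda)^{4J}$ on the cube. Iterating (7) gives
$$\log\big(\mathbb E_\pi K_{Q^{(T)}}/H\big)\le4J\log(4\Lambda)+\eta\{L_T(B)+5-\hat L_T\}. \tag{14}$$

*Step 2: an upper bound on the potential.* Let $\Omega_j$ be the leading $n_j\times n_j$ block of $\mathbb E_\pi(\psi\psi')$. The substitution $f\mapsto f(\theta^*+\delta\,\cdot)$ maps $\mathcal P_j$ to itself. In the monomial basis ordered by total degree it is triangular, with diagonal entries $\delta^{\deg}\ge\delta^{2j}$. Its determinant is therefore at least $\delta^{2jn_j}$. Since $\psi$ is orthonormal on the standard cube, $\det\Omega_j$ is the square of that determinant. Thus
$$\det\Omega_j\ge\delta^{4jn_j}.$$

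Let $(Q_j)$ be the canonical split of $Q^{(T)}$. Apply Jensen's inequality to the eigenvalues of all the matrices $Q_j\Omega_j/\omega_j$, giving weight $\omega_j/H$ to each eigenvalue at level $j$. The weights sum to one, so
$$\frac1H\sum_j\omega_j\log\det(Q_j\Omega_j/\omega_j)\le\log\Big\{\frac1H\sum_j\mathrm{tr}(Q_j\Omega_j)\Big\}=\log\big(\mathbb E_\pi K_{Q^{(T)}}/H\big).$$
Consequently
$$\Phi(Q^{(T)})\le\log\big(\mathbb E_\pi K_{Q^{(T)}}/H\big)+4J\log(1/\delta). \tag{15}$$

*Step 3: comparison.* The split that defines $Q^{(0)}$ shows that $\Phi(Q^{(0)})\ge0$. Summing (8) gives
$$\Phi(Q^{(T)})\ge-7\eta-4\eta w\hat L_T.$$
Combining this with (14) and (15),
$$(1-4w)\hat L_T\le L_T(B)+12+\frac{4J}{\eta}\log\frac{4\Lambda}{\delta}.$$
Here $4J/\eta=2^{13}(sp+d)(sq+d)/d$. Also $\log(4\Lambda/\delta)\le\mathcal L_T$, because $s\le\sqrt{pq}$ and $\Lambda^2\le2(1+\|B\|_F)$. By (3),
$$(1-4w)^{-1}\le\min\{1+2^{-d},\,4/3\}.$$
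This proves (9).

Under the conditions of (10), we have $(sp+d)(sq+d)\le4s^2pq$ and $2^{-d}L_T(B)\le4s^2pq/d$. Hence (10) follows from (9). $\square$

### A.4 Proof of Theorem 2

Put $\mu_t=\alpha'F_t\beta$, and take $B=ab'$ with $a,b$ as in Assumption 2. Then $\|B\|_F^2=\nu$ and
$$\langle\hat F_t,B\rangle=\mu_t+(\hat Ra)'E_t(\hat Cb).$$
The last term has conditional second moment at most $\sigma_E^2\nu$.

Both $\hat y_{t+1}$ and $\langle\hat F_t,B\rangle$ are $\mathcal F_t$-measurable. With $v_T=\sum_{t\le T}\mathbb E_0e_{t+1}^2\le T$, it follows that
$$\mathbb E_0\hat L_T=v_T+\sum_{t\le T}\mathbb E_0(\hat y_{t+1}-\mu_t)^2,\qquad\mathbb E_0L_T(B)\le v_T+T\sigma_E^2\nu.$$
Apply (9) with $(\hat k,\hat r)$ in place of $(p,q)$, and take conditional expectations. Since $\|\hat F_t\|_F\le\|X_t\|_F$, Jensen's inequality gives
$$\mathbb E_0\log\big(1+\max_{t\le T}\|\hat F_t\|_F\big)\le\log(1+\bar x_T).$$
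Subtracting $v_T$ and dividing by $T$ completes the proof. $\square$

### A.5 Proof of Theorem 3

**Part (i).** Condition on $\xi$, which has the same law under both hypotheses, and put $\gamma_i=\xi_i/\sqrt m$. Let $\mathsf h_l$ denote the orthonormal Hermite polynomials.

For fixed $W$, the null expectation of $f$ given the variables $\langle G_i,W\rangle$ is a polynomial of degree at most $d$ in those variables. Evaluating its Hermite expansion at $(\gamma_i)$ gives $\mathbb E_{\rm pl}(f\mid W)=\mathbb E_{\rm null}(f\Psi_W)$, where
$$\Psi_W=\sum_{l_1+\dots+l_m\le d}\ \prod_{i=1}^m\mathsf h_{l_i}(\gamma_i)\,\mathsf h_{l_i}(\langle G_i,W\rangle).$$
By the Cauchy–Schwarz inequality, it suffices to show that
$$\chi^2:=\mathbb E_{\rm null}(\mathbb E_W\Psi_W-1)^2\le52\epsilon\qquad\text{for every }\xi.$$

Let $\tilde W$ be an independent copy of $W$, and put $\rho=\langle W,\tilde W\rangle$. Orthogonality of the Hermite polynomials gives $\chi^2=\sum_{l=1}^da_l\,\mathbb E\rho^l$. The coefficients $a_l\ge0$ are given by Mehler's formula: for $0<x<1$,
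$$\sum_{l\ge0}a_lx^l=\prod_{i=1}^m\sum_{l\ge0}\mathsf h_l(\gamma_i)^2x^l=(1-x^2)^{-m/2}\exp\Big(\frac{x}{1+x}\sum_i\gamma_i^2\Big)\le2(1-x^2)^{-m/2}.$$
Taking $x^2=2j/(m+2j)$ yields
$$a_{2j}\le2\Big\{\frac{e(m+2j)}{2j}\Big\}^j. \tag{16}$$

The odd moments of $\rho$ vanish by symmetry. By rotation invariance, $\rho$ has the law of $s^{-1}\langle U_{[s]},V_{[s]}\rangle$, where the subscript denotes the first $s$ rows.

A $p\times s$ standard Gaussian matrix can be written as $\Xi=U(\Xi'\Xi)^{1/2}$ with independent factors, and $\mathbb E(\Xi'\Xi)^{1/2}=\lambda_pI$ for a scalar $\lambda_p$. A uniformly chosen singular value of $\Xi$ has mean $\lambda_p$, second moment $p$, and fourth moment $p(p+s+1)\le3p^2$. Hölder's inequality therefore gives $\lambda_p^2\ge p/3$. Treat $V$ in the same way.

Let $\zeta$ and $\tilde\zeta$ be independent standard Gaussian vectors in $\mathbb R^{s^2}$. Jensen's inequality conditional on $(U,V)$ gives
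$$\mathbb E\rho^{2j}\le\frac{\mathbb E\langle\zeta,\tilde\zeta\rangle^{2j}}{(s\lambda_p\lambda_q)^{2j}}=\frac{(2j-1)!!\prod_{i=0}^{j-1}(s^2+2i)}{(s\lambda_p\lambda_q)^{2j}}\le\Big\{\frac{9j(1+2j/s^2)}{pq}\Big\}^j. \tag{17}$$
By (16) and (17), $a_{2j}\mathbb E\rho^{2j}\le2(13\epsilon)^j$ whenever $2j\le d$. Since $13\epsilon\le1/2$, the sum over $j\ge1$ is at most $52\epsilon$.

**Part (ii).** Let $i(t)\in\{1,\dots,m\}$ be congruent to $t$ modulo $m$, and let $l(t)=\lceil t/m\rceil$. Give the forecaster $X_t=G_{i(t)}$, together with conditionally independent outcomes $y_{t+1}\in\{-1,1\}$ of mean $\xi_{i(t)}$.

Put $\mathcal H=\sum_{l\le T/m}1/l$, so that $\log(eT/m)\le2\mathcal H$. Independently draw $\tau\in\{1,\dots,m\lfloor T/m\rfloor\}$ with $\mathbb P(\tau=t)=\{m\mathcal H\,l(t)\}^{-1}$. For a constant $\delta_0$ chosen below, declare "planted" if
$$|\hat y_{\tau+1}-\xi_{i(\tau)}|\le\delta_0/\sqrt{l(\tau)}.$$

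Consider $\mathbb P_{\rm null}$, and fix $\tau$, with $i=i(\tau)$ and $l=l(\tau)$. Let $v$ be the number of ones among the $l-1$ earlier outcomes with index $i$. Given $v$, the forecast is independent of $\xi_i$. The joint density of $(\xi_i,v)$ is a binomial point probability with success probability in $[\frac14,\frac34]$. It is therefore at most $c_1/\sqrt l$ for a universal $c_1$. Since $v$ takes $l$ values, the test declares "planted" with probability at most
$$l\cdot\frac{c_1}{\sqrt l}\cdot\frac{2\delta_0}{\sqrt l}=2c_1\delta_0.$$
Take $\delta_0=1/(200c_1)$.

Now consider $\mathbb P_{\rm pl}$. Here $m\le pq$ and $\mathbb E\|G_i\|_F^2\le pq$. So $\max_i\|G_i\|_F\le20pq$ except with probability at most $1/400$. Condition on $(W,\xi,G)$ in this event.

The matrix $B=\sqrt m\,W$ has rank $s$ and satisfies $\|B\|_F\le pq$. Moreover, $\langle X_t,B\rangle=\xi_{i(t)}$ is the conditional mean of $y_{t+1}$. The assumed regret bound gives
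$$\sum_{t\le T}\mathbb E(\hat y_{t+1}-\xi_{i(t)})^2=\mathbb E\{\hat L_T-L_T(B)\}\le2c_0m\mathcal H.$$
By Markov's inequality, the conditional probability of not declaring "planted" is at most
$$\sum_t\frac{1}{m\mathcal H\,l(t)}\cdot\frac{l(t)\,\mathbb E(\hat y_{t+1}-\xi_{i(t)})^2}{\delta_0^2}\le\frac{2c_0}{\delta_0^2}.$$
With $c_0=\delta_0^2/400$, the total error probability under $\mathbb P_{\rm pl}$ is below $1/100$. $\square$
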